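\documentclass[12pt]{article}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\calD}{\mathcal D}
\newcommand{\calR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{The Complexity of Dimension-Free Prediction\\ in Sparse Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider $T$ linear regressions with $n$ observations each, whose coefficients are supported on the same $s$ out of $M$ variables. For large $T$ the Group Lasso is known to predict at the rate $s/n$, which does not involve $M$. However, the restricted eigenvalue condition behind this result cannot hold when $\log M\gg n$. We show that the risk $(1+\eps)\sigma^2s/n$ is attainable without any condition on the irrelevant variables. If the relevant variables are well conditioned and the signal-to-noise ratio is polynomial in $n$, a convex program of size $M^{O(\log n)}$ attains it, given $n^{O(\log n)}\log M$ tasks. Neither the design, nor the sparsity pattern, nor the coefficients are assumed to be random. We prove that the exponent of our method is optimal up to a constant factor in the statistical query model. In particular, no procedure of polynomial complexity in that model attains the rate $s/n$ in general. For completely arbitrary designs and almost all patterns, we obtain the rate $s/n^{1-\alpha}$ in polynomial time for every $\alpha>0$. Finally, we extend the upper bounds to noise with finite variance.
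\end{abstract}

\section{Introduction}

This paper is about prediction in a system of regression equations
\begin{equation}\label{model}
y_t=f_t+W_t,\qquad f_t=X_t\beta_t^*,\qquad t=1,\dots,T,
\end{equation}
where $X_t$ is a given $n\times M$ matrix and $W_1,\dots,W_T$ are independent noise vectors. Each equation is a learning task. The tasks are linked by a common sparsity pattern: all the vectors $\beta^*_t$ vanish outside one unknown set $S$ of at most $s$ variables. An oracle who knows $S$ can apply least squares to each task and obtain the prediction risk $\sigma^2s/n$. The question is whether a large number of tasks can replace this knowledge.

Lounici, Pontil, Tsybakov and van de Geer \cite{LPTV09} gave a positive answer under a Restricted Eigenvalue (RE) assumption with constant $\kappa$. They bounded the prediction error of the Group Lasso by a multiple of $\kappa^{-2}\sigma^2(s/n)(1+T^{-1/2}\log M)$. They concluded that $n$ and $M$ need not be related at all, and gave the example $M=\exp(n^\gamma)$, $T>n^{2\gamma}$ with $\gamma$ arbitrarily large.

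The RE assumption itself excludes this example. Apply it to a vector with entries $1$ and $-1$ in one task and zeros elsewhere. It shows that the unit columns of $X_1/\sqrt n$ are $\kappa$-separated, and a comparison of volumes gives
\[
M\le(1+2/\kappa)^n .
\]
Thus for $\gamma>1$ the constant $\kappa$ is exponentially small and the bound is void. With so many variables, strong correlations are unavoidable. A search through all $\binom Ms$ patterns is insensitive to correlations, so the real issue is computational. What does it cost to obtain the dimension-free rate without the RE assumption?

We give upper and lower bounds for this cost. The method is described in Section \ref{sec2}, together with earlier work. It does not try to find $S$. It learns a rule, common to all the tasks, which maps a design matrix to a linear smoother. In Section \ref{sec3} we prove an oracle inequality that holds for all designs. It yields the risk $(1+\eps)\sigma^2s/n$ in time $M^{O(\log n)}$ whenever the oracle's own least squares problem is well conditioned, and in polynomial time in several regimes (Theorem \ref{main}). Section \ref{sec4} shows that the exponent cannot be improved by statistical query procedures (Theorem \ref{lower}). In Section \ref{sec5} we drop every condition on the design, at the price of excluding a small fraction of the patterns (Theorem \ref{typical}). Section \ref{sec6} treats noise with finite variance.

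\section{Method and related work}\label{sec2}

Write $\N_k=\{1,\dots,k\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For $J\subseteq\N_M$, let $P_{t,J}$ be the orthogonal projector onto the span of the columns of $X_t$ indexed by $J$, and put
\[
K_{t,J}=\sum_{j\in J}P_{t,\{j\}} .
\]
The nonzero eigenvalues of $K_{t,J}$ are those of the Gram matrix of these columns after scaling to unit length.

Throughout, $M\ge2$ and $1\le s\le\min(n,M)$. Except in Section \ref{sec6}, the $W_t$ are $N(0,\sigma^2I)$ with $\sigma$ known. We let $b\ge1$ be a bound on the signal-to-noise ratio,
\begin{equation}\label{snr}
\|f_t\|^2\le\sigma^2b^2n,\qquad t\in\N_T,
\end{equation}
and we measure the quality of an estimator by
\[
\calR(\hat f)=\frac1{nT}\,\E\sum_{t=1}^T\|\hat f_t-f_t\|^2 .
\]

Fix an integer $q\ge1$ and put $R=(6s)^q$. A \emph{dictionary of degree $q$} is a family of symmetric $n\times n$ matrices $G_{t,a}$, $t\in\N_T$, $a\in\calD$, independent of the noise, with $\|G_{t,a}\|\le1$ and $|\calD|\le2M^q$. For $\zeta\in\R^\calD$ put $H_t(\zeta)=\sum_a\zeta_aG_{t,a}$. Our estimator is $\hat f_t=H_t(\hat\zeta)y_t$, where $\hat\zeta$ solves
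\begin{equation}\label{opt}
\min_{\|\zeta\|_1\le R}\ \sum_{t=1}^T\Big\{\|y_t-H_t(\zeta)y_t\|^2+2\sigma^2\tr H_t(\zeta)\Big\}.
\end{equation}
This is Mallows' $C_p$ criterion with one weight vector for all the tasks. It is a convex quadratic program, whose cost is polynomial in $M^q$, $n$ and $T$. When we quote a running time we omit polynomial factors in $n$ and $T$.

Our main example is the \emph{product dictionary}. It is indexed by the sequences $a=(j_1,\dots,j_l)\in\N_M^l$ with $1\le l\le q$, and $G_{t,a}$ is the symmetric part of $P_{t,\{j_1\}}\cdots P_{t,\{j_l\}}$. Its useful property is that
\begin{equation}\label{power}
\sum_{a\in J^l}G_{t,a}=K_{t,J}^{\,l},
\end{equation}
with coefficients that do not depend on $t$. A second dictionary appears in Section \ref{sec5}. For both of them $\hat f_t=X_t\hat\beta_t$ for some $\hat\beta_t$, which need not be sparse.

We now discuss earlier work. The bounds of \cite{LPTV09} were sharpened in \cite{LPTV11}, see also \cite{HZ}, still under eigenvalue conditions that involve all $M$ variables. Without such conditions the usual analysis of the Group Lasso gives only the slow rate, of order $\sqrt{s/n}$ for bounded $\|\beta_t^*\|$. For a single task, the slow rate cannot be improved for a large class of penalized estimators \cite{ZWJ17}, and there are hardness results for estimators that must return a sparse vector \cite{ZWJ14,LMW}. The statistical side of choosing a common subset for many tasks is studied in \cite{AR}.

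The closest algorithmic results known to us concern a single task. Kelner, Koehler, Meka and Rohatgi \cite{KKMR23} enlarge the set of features to handle covariance matrices with a few outlying eigenvalues. For general covariances their running time is $M^{s-\Omega(1/s)}$. Chandrasekaran, Meka and Stavropoulos \cite{CMS} treat arbitrary designs and random patterns in polynomial time. Their error is of order $s(s+\sqrt{\log M})/\sqrt n$, up to a doubly logarithmic factor in a condition number. For estimators that may be dense, lower bounds are scarce. Those of \cite{BDT,KKMR24} concern one task and rest on the low-degree conjecture.

Several of our tools are borrowed. Lemma \ref{agg} is a convex aggregation bound of the kind studied in \cite{Nem,DS}. Learning a nonconvex class through polynomial approximation goes back to \cite{LMN,KKMS}, and related convex relaxations were used for unsupervised learning in \cite{HM}. Section \ref{sec4} uses the statistical query model \cite{Kea} and the correlation method of \cite{FGRVX}. Section \ref{sec5} combines random subspace ensembles \cite{Ho} with the noise operator of Boolean analysis \cite{OD}. To our knowledge, the use of these approximations to share a smoother between tasks and the construction in Section \ref{sec4} are new.

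\section{Sparsity oracle inequality}\label{sec3}

In place of the RE assumption we use a condition on the relevant columns alone.

\begin{assumption}\label{ass}
There are numbers $0<\kappa<1\le\phi$ such that, for every $t$, the nonzero eigenvalues of $K_{t,S}$ lie in $[\kappa^2,\phi]$. We put $\vartheta=(\sqrt\phi-\kappa)/(\sqrt\phi+\kappa)$.
\end{assumption}

The lower bound follows from the RE assumption of \cite{LPTV09}, and $\phi$ can be taken to be the smaller of $s$ and the constant $\phi_{\max}$ of that paper. The other $M-s$ columns are unrestricted. They may be near copies or linear combinations of the relevant ones, and they may be chosen with knowledge of $\beta^*$.

For $\eps\in(0,1]$ we shall require
\begin{equation}\label{tasks}
T\ge1000\,\eps^{-2}b^2n\,q\,(6s)^{2q}\log M .
\end{equation}
The risk of the smoothers given by a fixed vector $\zeta$ is
\[
\calR_\zeta=\frac1{nT}\sum_{t=1}^T\Big\{\|(I-H_t(\zeta))f_t\|^2+\sigma^2\|H_t(\zeta)\|_F^2\Big\}.
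\]

\begin{lemma}\label{agg}
Let $f_1,\dots,f_T$ be any vectors satisfying \eqref{snr}, and let \eqref{tasks} hold. For every dictionary of degree $q$ and every $\zeta$ with $\|\zeta\|_1\le R$,
\[
\calR(\hat f)\le\calR_\zeta+\frac{\eps\sigma^2}{2n}.
\]
\end{lemma}

\begin{proof}
Put $\ell(\zeta)=\sum_t\|H_t(\zeta)y_t-f_t\|^2$ and
\[
\xi_a=\sum_t\big(W_t^\top G_{t,a}f_t+W_t^\top G_{t,a}W_t-\sigma^2\tr G_{t,a}\big).
\]
Up to a term free of $\zeta$, the objective in \eqref{opt} equals $\ell(\zeta)-2\langle\zeta,\xi\rangle$. Hence $\ell(\hat\zeta)\le\ell(\zeta)+2\langle\hat\zeta-\zeta,\xi\rangle$. Since $\E\xi=0$,
\[
\E\,\ell(\hat\zeta)\le nT\,\calR_\zeta+2R\,\E\max_a|\xi_a| .
\]
Let $L=\log(2|\calD|)$, so that $L\le3q\log M\le nT$. Apply Lemma \ref{chaos} to the block diagonal matrices with blocks $G_{t,a}$, with $v=3\sigma^4b^2nT$. It gives
\[
\E\max_a|\xi_a|\le\sigma^2\big(b\sqrt{6nTL}+2L\big)\le4.5\,\sigma^2b\sqrt{nTL}.
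\]
Finally, $9\sigma^2bR\sqrt{L/(nT)}\le\eps\sigma^2/(2n)$ by \eqref{tasks}.
\end{proof}

Let $\mathcal Q_q$ be the set of polynomials $Q$ of degree at most $q$ with $Q(0)=1$ and $|Q|\le1$ on $[0,1]$. The following theorem is our main upper bound.

\begin{theorem}\label{main}
Let $X_1,\dots,X_T$ be arbitrary, let \eqref{snr} and \eqref{tasks} hold, and let $\hat f$ be given by \eqref{opt} with the product dictionary. Then, whether or not the $f_t$ follow a linear model,
\begin{equation}\label{oracle}
\calR(\hat f)\le\min_{|J|\le s}\ \inf_{Q\in\mathcal Q_q}\frac1{nT}\sum_{t=1}^T\Big\{\|Q(K_{t,J})f_t\|^2+\sigma^2\|I-Q(K_{t,J})\|_F^2\Big\}+\frac{\eps\sigma^2}{2n}.
\end{equation}
In the model \eqref{model} with pattern $S$, $|S|\le s$, we have
\begin{equation}\label{fast}
\calR(\hat f)\le(1+\eps)\frac{\sigma^2s}{n}
\end{equation}
under either of the following conditions.
\begin{enumerate}
\item[(i)] Assumption \ref{ass} holds and
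\[
q\ge\frac{\log\big(16\,\eps^{-1}b\sqrt{n/s}\big)}{\log(1/\vartheta)} .
\]
\item[(ii)] The columns indexed by $S$ have norm at most $\sqrt n$, there is $\phi\ge1$ with $\|K_{t,S}\|\le\phi$ and $\phi\|\beta_t^*\|^2\le\sigma^2b^2$ for all $t$, and $q+1\ge b\sqrt{2n/(\eps s)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $|J|\le s$ and $Q(x)=1+\sum_{l=1}^qc_lx^l\in\mathcal Q_q$. Put $\zeta_a=-c_l$ for $a\in J^l$, and $\zeta_a=0$ for all other $a$. By \eqref{power}, $H_t(\zeta)=I-Q(K_{t,J})$ for every $t$. By Lemma \ref{markov}, $\|\zeta\|_1\le\sum_l|c_l|s^l\le R$. Thus \eqref{oracle} follows from Lemma \ref{agg}.

For \eqref{fast} we take $J=S$ and find $Q$ such that $\calR_\zeta\le(1+\eps/2)\sigma^2s/n$. Let $C_q$ be the Chebyshev polynomial of degree $q$. In case (i) take
\[
Q(x)=C_q\Big(\frac{\phi+\kappa^2-2x}{\phi-\kappa^2}\Big)\Big/C_q\Big(\frac{\phi+\kappa^2}{\phi-\kappa^2}\Big).
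\]
Then $Q(0)=1$ and $|Q|\le1$ on $[0,\phi]$. The denominator equals $(\vartheta^{-q}+\vartheta^q)/2$, so on $[\kappa^2,\phi]$ we have
\begin{equation}\label{e0}
|Q|\le2\vartheta^q\le e_0,\qquad\text{where}\quad e_0=\frac{\eps}{8b}\sqrt{\frac sn}\le\frac\eps8 .
\end{equation}
The vector $f_t$ lies in the range of $K_{t,S}$, which has dimension at most $s$. The matrix $I-Q(K_{t,S})$ vanishes on the kernel of $K_{t,S}$. Therefore
\[
\calR_\zeta\le\sigma^2b^2e_0^2+(1+e_0)^2\frac{\sigma^2s}n\le\Big(1+\frac\eps2\Big)\frac{\sigma^2s}n .
\]

In case (ii) take
\[
Q(x)=\frac{\phi\,\big(1-C_{q+1}(1-2x/\phi)\big)}{2(q+1)^2x}.
\]
This is a polynomial of degree $q$. At $x=\phi\sin^2\theta$ it equals $\big(\sin((q+1)\theta)/((q+1)\sin\theta)\big)^2$. Hence $Q(0)=1$, and on $[0,\phi]$ we have $0\le Q\le1$ and $xQ(x)^2\le\phi/(q+1)^2$. Write $f_t=\sqrt n\,U_t\beta_t'$, where $U_tU_t^\top=K_{t,S}$ and $\|\beta_t'\|\le\|\beta_t^*\|$. Then $\|Q(K_{t,S})f_t\|^2\le n\phi\|\beta_t^*\|^2/(q+1)^2$, so that
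\[
\calR_\zeta\le\frac{\sigma^2b^2}{(q+1)^2}+\frac{\sigma^2s}n\le\Big(1+\frac\eps2\Big)\frac{\sigma^2s}n .\qedhere
\]
\end{proof}

Let us spell out what the theorem says.

\begin{enumerate}
\item \emph{The dimension is unrelated to the sample size.} Neither (i) nor (ii) restricts $M$, which enters only through the factor $\log M$ in \eqref{tasks}. The leading constant in \eqref{fast} is that of the oracle, and does not involve $\kappa$.

\item \emph{Exhaustive search is not needed.} If $\kappa,\phi,\eps$ are fixed and $b$ is polynomial in $n$, then $q=O(\log n)$. The cost is $M^{O(\log n)}$ in place of $M^s$, and $n^{O(\log n)}\log M$ tasks suffice. For $M=\exp(n^\gamma)$ the cost is $M^{O(\log\log M)}$.

\item \emph{The cost is polynomial in two regimes.} The degree is bounded when $n/s$, $b$ and $1/\eps$ are bounded. By (ii), this holds even if the relevant columns are nearly dependent. The degree is also bounded, for any ratio $n/s$, when $\vartheta\le n^{-c}$ for some $c>0$ and $b/\eps$ is polynomial in $n$. In both regimes $n^{C}\log M$ tasks suffice, for a constant $C$. For $M=\exp(n^\gamma)$ with $\gamma\ge C$, this follows from the condition $T>n^{2\gamma}$ of \cite{LPTV09}.
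\end{enumerate}

The theorem concerns prediction only, since our assumptions do not make $\beta^*$ identifiable. It also uses more tasks than the Group Lasso needs under the RE assumption. We do not claim that \eqref{tasks} is optimal.

\section{A matching lower bound}\label{sec4}

We now show that the degree has to grow as it does in Theorem \ref{main}(i). Suppose that the tasks are independent copies of a random triple $(X,f,y)$, of which $(X,y)$ is observed. A \emph{statistical query procedure} with tolerance $\tau$ chooses, one after another, functions $\psi(X,y)$ with values in $[-1,1]$. For each of them it is told a number within $\tau$ of $\E\psi$. In the end it returns a rule $\hat f(X,y)$, whose risk is $\E\|\hat f(X,y)-f\|^2/n$. The queries and the rule may be arbitrarily hard to evaluate. The tolerance $\tau$ is the accuracy of an average over about $\tau^{-2}$ tasks.

Our method is of this type, up to a truncation of very large values of $y$. Indeed, \eqref{opt} depends on the tasks only through the $O(M^{2q})$ averages that form the coefficients of its objective.

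\begin{theorem}\label{lower}
Let $q\ge1$ and $k\ge2$ be integers, and put $d=6k(q+2)$. There are integers $s,n$ with $ks\le n\le(2d+1)^{2q+2}$ for which the following holds. For every multiple $M\ge\exp(n^{16})$ of $s$, there is a family of laws $\PP_S$ of a task, indexed by sets $S\subset\N_M$ of size $s$, with these properties.
\begin{enumerate}
\item[(a)] Under $\PP_S$, the noise $y-f$ is $N(0,\sigma^2I)$ and independent of $(X,f)$. Almost surely, $f$ is in the span of the columns indexed by $S$, condition \eqref{snr} holds with $b=n^7$, and Assumption \ref{ass} holds with $\kappa^2=1-3/d$ and $\phi=1+3/d$.
\item[(b)] Consider any procedure that makes at most $M^{q/4}$ queries of tolerance $M^{-q/4}$. For all but a fraction $2M^{-q/4}$ of the laws $\PP_S$, there are valid answers after which its rule has risk at least $\sigma^2/2$.
\end{enumerate}
\end{theorem}

The proof hides a linear relation in a set of columns, any $q$ of which look like pure noise. We work with complex numbers and call a point of the unit circle a \emph{phase}. Densities of phases are taken with respect to the uniform law. Put
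\[
N=4(2d+1)^{2q},\qquad\eta=N^{-5}.
\]

\begin{lemma}\label{graph}
There is a family $\mathcal E$ of triples in $\N_N$ such that $dN/6\le|\mathcal E|\le dN/3$ and each vertex lies in at most $d$ triples. Moreover, for every $B\subset\N_N$ with $|B|\le2q$, the incidence graph between $B$ and the triples meeting $B$ is a forest.
\end{lemma}

\begin{proof}
We use the usual greedy construction for large girth. Call two vertices adjacent if they share a triple. As long as there are three vertices of degree less than $d$ at mutual distances greater than $2q$, add them as a triple. When this stops, the vertices of degree less than $d$ are covered by two balls of radius $2q$. Each ball has at most $(2d+1)^{2q}=N/4$ points. So at least $N/2$ vertices have degree $d$, which gives the bounds on $|\mathcal E|$. If the incidence graph had a cycle, its last added triple would have joined two vertices at distance less than $2q$.
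\end{proof}

\begin{lemma}\label{gadget}
Let $w\in\C^{\mathcal E}$ satisfy $\max_a|w_a|\le\eta$. There are random phases $\omega_l$, $l\in\N_N$, and $g_{a,l}$, $l\in a\in\mathcal E$, such that
\begin{equation}\label{relation}
\sum_{l\in a}\omega_lg_{a,l}=w_a,\qquad a\in\mathcal E,
\end{equation}
and any $q$ of the vectors $g_l=(g_{a,l}:a\ni l)$ are independent and uniform on their tori.

If $w$ is itself random, with independent real and imaginary parts of density at most $2/\eta$, then $(g_1,\dots,g_N)$ has density at most $2(4\pi/\eta)^{2|\mathcal E|}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a law satisfying \eqref{relation}.} Independently for each triple $a$, draw a uniform angle $\theta$ and put $z=w_a-e^{i\theta}$. Assign to the three vertices $l\in a$ the phases $u_{a,l}$ given by
\[
e^{i\theta},\qquad\frac z{|z|}e^{i\arccos(|z|/2)},\qquad\frac z{|z|}e^{-i\arccos(|z|/2)} .
\]
Their sum is $w_a$. With $v=1-w_ae^{-i\theta}$, the last two have arguments $\theta+\pi+\arg v\pm\arccos(|v|/2)$. The derivatives of these arguments in $\theta$ differ from $1$ by at most $\eta/(1-\eta)+\eta$. Hence each $u_{a,l}$ has a density between $1-3\eta$ and $1+3\eta$. Draw independent uniform phases $\omega_l$ and put $g_{a,l}=u_{a,l}/\omega_l$. Then \eqref{relation} holds.

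\emph{Step 2: approximate independence.} Let $|B|\le2q$. By Lemma \ref{graph}, a breadth-first search orders $B$ so that at most one triple through each vertex contains an earlier vertex. Fix $l\in B$, and condition on the $\omega$'s of the earlier vertices and on the $u$'s of all triples through them.

If one of these triples, say $a$, contains $l$, then $g_{a,l}$ is conditionally uniform and determines $\omega_l$. In any case, given $\omega_l$, the remaining entries of $g_l$ are independent, with densities between $1-3\eta$ and $1+3\eta$. Thus the conditional density of $g_l$ lies between $(1-3\eta)^d$ and $(1+3\eta)^d$. Consequently, the density $p_B$ of $(g_l:l\in B)$ satisfies $|p_B-1|\le12qd\eta$.

\emph{Step 3: exact independence.} Put $\tilde p_B=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}p_{B'}$. For $1\le|B|\le2q$, Step 2 gives $\|\tilde p_B\|_\infty\le4^q\cdot12qd\eta$. A connected set of at most $2q$ vertices is the range of a walk of $4q$ steps which is allowed to pause. So there are at most $N(2d+1)^{4q}=N^3/16$ such sets. Since $12qd\le N$ and $64^q\le N$, the sum of $\|\tilde p_B\|_\infty$ over them is at most $16^{-q-1}$.

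The vectors $g_l$ in different connected components of a set $B$ are independent. Hence $\tilde p_B$ is the product of the corresponding functions for the components, and
\[
\sum_{1\le|B|\le2q}\|\tilde p_B\|_\infty\le\exp(16^{-q-1})-1\le\tfrac12\,16^{-q}.
\]
Lemma \ref{repair} now provides a weight $\Phi(g)\in[0,2]$ that makes any $q$ of the $g_l$ exactly independent and uniform. The weight is given by an explicit series, which is measurable in $w$. We reweight the joint law of $(\omega,g)$ by $\Phi(g)$. This preserves \eqref{relation}.

\emph{Step 4: the density bound.} The map $(\theta_1,\theta_2,\theta_3)\mapsto(\theta_1,\sum_je^{i\theta_j})$ has Jacobian $|\sin(\theta_2-\theta_3)|\le1$. It sends the three arguments of Step 1 to $(\theta,w_a)$, whose Lebesgue density is at most $(2\pi)^{-1}(2/\eta)^2$. So the three phases of a triple have joint density at most $(4\pi/\eta)^2$. Dividing by the $\omega_l$ does not increase the bound on the joint density, and reweighting at most doubles it.
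\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The relevant columns.} Call the pairs $(l,j)$ with $l\in\N_N$ and $0\le j\le q+1$ \emph{slots}. Consider the complex space with orthonormal basis vectors $e_a$, $a\in\mathcal E$, and $e_{l,j}$, one for each slot. Identify it with $\R^n$, where
\[
s=2(q+2)N,\qquad n=s+2|\mathcal E| .
\]
By Lemma \ref{graph}, $n-s\ge ks$ and $n\le dN\le(2d+1)^{2q+2}$. A complex column $x$ will stand for the two real columns $x$ and $ix$.

Draw the real and imaginary parts of the $w_a$ independently from the density $(2/\eta)\cos^2(\pi x/\eta)$ on $[-\eta/2,\eta/2]$. Draw $(\omega,g)$ as in Lemma \ref{gadget}, and draw independent uniform phases $h_{l,j}$, $1\le j\le q+1$. Define
\begin{equation}\label{columns}
x_{l,0}=e_{l,0}+d^{-2}\sum_{a\ni l}g_{a,l}e_a,\qquad x_{l,j}=e_{l,j}-d^{-1}h_{l,j}e_{l,j-1}\quad(j\ge1).
\end{equation}
The rows indexed by slots form a square matrix within $1/d$ of the identity in spectral norm. The other rows form a matrix of norm at most $d^{-2}\sqrt{3d}\le1/d$. The squared column norms lie in $[1,1+d^{-2}]$. Hence the Gram matrix of the normalized columns has its eigenvalues in $[1-3/d,1+3/d]$.

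Put $\Lambda=20\sigma d^2/\eta$, $c_{l,0}=\Lambda\omega_l$ and $c_{l,j}=d\,c_{l,j-1}/h_{l,j}$. The sum over $j$ telescopes, and \eqref{relation} gives
\begin{equation}\label{signal}
f:=\sum_{l,j}c_{l,j}x_{l,j}=\frac{20\sigma}\eta\sum_aw_ae_a+\Lambda d^{q+1}\sum_l\omega_l'\,e_{l,q+1},\qquad\omega_l'=\frac{\omega_l}{h_{l,1}\cdots h_{l,q+1}} .
\end{equation}
Each real coordinate of $f$ is at most $20\sigma d^{q+3}N^5\le\sigma n^7$ in absolute value. Thus $\|f\|\le F$, where $F^2=\sigma^2n^{15}$. Also $\E f=0$.

Any $q$ slots leave out at least one $h_{l,j}$ for every $l$. The omitted phases make $\omega'$ uniform and independent of $w$, of $g$ and of the phases $h_{l,j}$ in the chosen slots. Together with Lemma \ref{gadget}, this shows:
\begin{itemize}
\item[$(*)$] the phases in any $q$ of the columns \eqref{columns} are independent, uniform, and independent of $f$.
\end{itemize}

\emph{The family of laws.} The design has $M/s$ complex columns for each slot, all of the form \eqref{columns} for that slot. This makes $M$ real columns. A pattern $S$ chooses one complex column in each slot. Under $\PP_S$, the chosen columns and $f$ are as above, all other columns have independent uniform phases, and $y=f+W$. This proves (a). Let $\PP_0$ be the law under which all the columns have independent uniform phases, while $(f,y)$ has the same distribution as before and is independent of $X$.

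\emph{Likelihood ratios.} Let $L_S$ be the density of $(X,y)$ under $\PP_S$ with respect to $\PP_0$. It depends only on $y$ and on the columns in $S$. Let $\varphi_f$ be the $N(f,\sigma^2I)$ density. By Jensen's inequality and $\E f=0$, the density of $y$ satisfies $p_0\ge\varphi_0e^{-F^2/(2\sigma^2)}$. Hence $\int\varphi_f^2/p_0\le e^{2F^2/\sigma^2}$ whenever $\|f\|\le F$. By convexity the same bound holds for mixtures of such densities, in particular for the conditional density of $y$ given $X$. With the last part of Lemma \ref{gadget} we get
\[
\E_0L_S^2\le2(4\pi/\eta)^{n}e^{2n^{15}}\le V:=e^{3n^{15}} .
\]

Fix a function $\chi(f)$ with values in $[-1,1]$ and put
\[
Z_S=L_S\,\E_S[\chi(f)\mid X,y]-\E_0[\chi(f)\mid y].
\]
By $(*)$, under $\PP_0$ the variable $Z_S$ has conditional mean zero given $y$ and any $q$ or fewer complex columns of $S$. In particular $\E_0Z_S^2\le V$. Suppose that $S$ and $S'$ agree in at most $q$ slots. Given $y$ and the common columns, $Z_S$ and $Z_{S'}$ are independent under $\PP_0$, and so $\E_0Z_SZ_{S'}=0$.

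The patterns that agree with a given $S$ in more than $q$ slots form a fraction at most $(s^2/M)^{q+1}$. We bound the norm of the Gram matrix of the $Z_S$ by its largest absolute row sum. For every $\psi(X,y)$ with values in $[-1,1]$, this gives
\begin{equation}\label{sq}
\operatorname*{ave}_S\big(\E_S[\chi\psi]-\E_0[\chi\psi]\big)^2=\operatorname*{ave}_S\big(\E_0[Z_S\psi]\big)^2\le V\Big(\frac{s^2}M\Big)^{q+1}\le M^{-q},
\end{equation}
where the average is over all patterns in the family.

\emph{Conclusion.} Answer each query $\psi$ by $\E_0\psi$. This fixes the queries and the final rule $\hat f$. By \eqref{sq} with $\chi=1$ and Chebyshev's inequality, all the answers are valid except for a fraction $M^{q/4}M^{-q/2}=M^{-q/4}$ of the patterns.

We may assume that $\|\hat f\|\le F$, since projecting onto this ball does not increase the loss. Expand $\|\hat f-f\|^2=\|\hat f\|^2-2\sum_i\hat f_if_i+\|f\|^2$ and apply \eqref{sq} to each term. The difference between the risks under $\PP_S$ and $\PP_0$ then has root mean square at most $3F^2M^{-q/2}$. It exceeds $\sigma^2/10$ for a fraction at most $900n^{30}M^{-q}\le M^{-q/4}$ of the patterns.

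It remains to bound the risk under $\PP_0$. Each of the $n-s$ real coordinates in the first sum of \eqref{signal} is independent of $X$ and of the other coordinates of $f$. It has the squared cosine density on $[-10\sigma,10\sigma]$, whose Fisher information is $\mathcal I=\pi^2/(100\sigma^2)$. By the van Trees inequality \cite{GL}, every estimator of this coordinate has mean squared error at least $(\sigma^{-2}+\mathcal I)^{-1}\ge0.9\sigma^2$. Since $n-s\ge2n/3$, the risk under $\PP_0$ is at least $0.6\sigma^2$. This proves (b).
\end{proof}

For these laws $\vartheta\le3/d$, $16b\sqrt n\le n^8$ and $2d+1\le(d/3)^2$. So Theorem \ref{main}(i), used with degree $32(q+1)$, gives the risk $2\sigma^2s/n\le2\sigma^2/k$. The exponents in the two theorems therefore agree up to an absolute factor.

Two choices of the parameters are worth noting. If $k=q\to\infty$, then $s/n\to0$ and the relevant columns are asymptotically orthogonal, yet consistency requires complexity $M^{\Omega(\log n/\log\log n)}$. If $q$ is fixed and $k\to\infty$, we see that a procedure of polynomial complexity misses the rate $s/n$ by a power of $n$. Theorem \ref{lower} uses no unproved hypothesis, but it concerns statistical query procedures only.

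\section{Arbitrary designs and typical sparsity patterns}\label{sec5}

In Section \ref{sec4} the design is tailored to the pattern. We now show that, for any given designs, few patterns can be difficult. No eigenvalue condition is needed, even on the relevant columns.

Fix $\rho>1$ with $r:=\rho s/M<1$. (If $\rho s\ge M$, least squares on all the variables already has risk at most $\rho\sigma^2s/n$.) Let $U\subseteq\N_M$ contain each variable independently with probability $r$, and let $U_1,\dots,U_m$ be independent copies of $U$. The \emph{random subspace dictionary} is indexed by the sets $A\subseteq\N_M$ with $|A|\le q$:
\[
G_{t,A}=\frac{2^{-|A|}}m\sum_{i=1}^m\ \sum_{B\subseteq A}(-1)^{|A\setminus B|}P_{t,(U_i\setminus A)\cup B}.
\]
With this dictionary, $\hat f_t$ is a signed combination of least squares fits. The expectation in $\calR$ now includes the $U_i$.

\begin{theorem}\label{typical}
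Let $X_1,\dots,X_T$ be arbitrary, let $\delta\in(0,1)$, let \eqref{tasks} hold, and suppose that
\[
\rho^q\ge\frac{384\,b^2n\sqrt s}{\delta\eps^2},\qquad m\ge\frac{128\,b^2n^2R^2}{\eps^2}.
\]
There is a family $\mathcal S$ containing a fraction at least $1-\delta$ of the subsets of $\N_M$ of size $s$, and depending only on the designs and on $s,\rho,q,\delta$, with the following property. For every $S\in\mathcal S$ and all $\beta_1^*,\dots,\beta_T^*$ supported on $S$ and satisfying \eqref{snr}, the estimator \eqref{opt} with the random subspace dictionary satisfies
\[
\calR(\hat f)\le(1+\eps)\,\rho\,\frac{\sigma^2s}n .
\]
\end{theorem}

\begin{proof}
For $v\in[0,1]^M$, let $\bar P_t(v)$ be the expectation of $P_{t,J}$ when $J$ contains each $j$ independently with probability $v_j$. This is a multilinear polynomial in $v$. Its Taylor expansion at $(r,\dots,r)$ is
\begin{equation}\label{taylor}
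\bar P_t(v)=\sum_{A\subseteq\N_M}D_{t,A}\prod_{j\in A}(v_j-r),\qquad D_{t,A}=\E\sum_{B\subseteq A}(-1)^{|A\setminus B|}P_{t,(U\setminus A)\cup B}.
\end{equation}
When $v$ is the indicator vector of $U$, the products in \eqref{taylor} are orthogonal. Hence
\begin{equation}\label{parseval}
\sum_A\big(r(1-r)\big)^{|A|}\|D_{t,A}\|_F^2=\E\|P_{t,U}\|_F^2\le\E|U|=\rho s .
\end{equation}

Put $p=s/M$. For $S\subseteq\N_M$ define $v^S\in[0,1]^M$ by
\[
v^S_j=r+\frac{1-r}{1-p}\big(I\{j\in S\}-p\big).
\]
Then $v^S_j=1$ for $j\in S$, and $\sum_jv_j^S=\rho s$ if $|S|=s$. So, for a pattern $S$ of size $s$, the matrix $\bar P_t(v^S)$ is an average of projectors whose ranges contain $f_t$, and
\begin{equation}\label{exact}
\bar P_t(v^S)f_t=f_t,\qquad\|\bar P_t(v^S)\|_F^2\le\rho s .
\end{equation}

Let $E_t(S)$ be the part of \eqref{taylor} at $v=v^S$ that comes from the sets with $|A|>q$. Suppose for a moment that $S$ contains each variable independently with probability $p$. Then the $v^S_j-r$ are independent and centered, with variance $(1-r)^2p/(1-p)\le r(1-r)/\rho$. By \eqref{parseval},
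\[
\E\|E_t(S)\|_F^2\le\rho^{-(q+1)}\rho s=s\rho^{-q}.
\]
The event $|S|=s$ has probability at least $(8s)^{-1/2}$ \cite[Lemma 17.5.1]{CT}, and given this event $S$ is uniform. By Markov's inequality, the family
\[
\mathcal S=\Big\{S:\ |S|=s,\ \ \frac1T\sum_t\|E_t(S)\|_F^2\le3s^{3/2}\rho^{-q}/\delta\Big\}
\]
contains a fraction at least $1-\delta$ of the sets of size $s$.

Fix $S\in\mathcal S$ and put $\zeta_A=\prod_{j\in A}2(v_j^S-r)$ for $|A|\le q$. Since $\sum_j2|v^S_j-r|\le4s$, we have $\|\zeta\|_1\le\sum_{l\le q}(4s)^l/l!\le R$. The matrix $H_t(\zeta)$ is an average of $m$ independent matrices of spectral norm at most $R$, each with mean $\bar P_t(v^S)-E_t(S)$. Therefore, with $e_0$ as in \eqref{e0},
\begin{equation}\label{close}
\frac1T\sum_t\E\|H_t(\zeta)-\bar P_t(v^S)\|_F^2\le\frac{3s^{3/2}}{\delta\rho^q}+\frac{nR^2}m\le e_0^2 .
\end{equation}
Combining \eqref{snr}, \eqref{exact} and \eqref{close}, we obtain
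\[
\E\,\calR_\zeta\le\sigma^2b^2e_0^2+\frac{\sigma^2}n\big(\sqrt{\rho s}+e_0\big)^2\le\Big(1+\frac\eps2\Big)\frac{\rho\sigma^2s}n .
\]
It remains to apply Lemma \ref{agg} conditionally on $U_1,\dots,U_m$.
\end{proof}

Let $b$ and $1/\delta$ be polynomial in $n$, and fix $\alpha>0$. With $\rho=n^\alpha$ and $\eps=1$ the degree is bounded. We then get the risk $2\sigma^2s/n^{1-\alpha}$ in polynomial time from $n^{O(1)}\log M$ tasks, whatever the designs and however large $M$ is. With $\rho=1+\eps$ and $\eps$ fixed, we get the oracle risk up to the factor $(1+\eps)^2$ in time $M^{O(\log n)}$. As in \cite{CMS}, the coefficients may be chosen after the pattern is known. In contrast with the single-task bound of that paper, the risk is linear in $s$, decays almost as $1/n$, and involves neither $M$ nor a condition number.

\section{Non-Gaussian noise}\label{sec6}

Suppose now that the $W_{ti}$ are independent and centered, with unknown and possibly unequal variances bounded by $\sigma^2$. The bounds of \cite[Section 5]{LPTV09} for this case contain a power of $\log M$ for every $T$, and require a condition on the entries of the design. Under \eqref{snr}, neither is needed.

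Let $\tilde y_{ti}$ be $y_{ti}$ clipped to $[-Y,Y]$, where $Y=2\sigma b\sqrt n$. Put $\hat f_t=H_t(\hat\zeta)\tilde y_t$, where $\hat\zeta$ solves the convex problem
\begin{equation}\label{opt2}
\min_{\|\zeta\|_1\le R}\ \sum_{t=1}^T\Big\{\|\tilde y_t-H_t(\zeta)\tilde y_t\|^2+2\sigma^2\sum_{i=1}^n|H_t(\zeta)_{ii}|\Big\}.
\end{equation}

\begin{theorem}\label{heavy}
Let the noise be as just described and let $T\ge2000\,b^4n^4q\,(6s)^{2q}\log M$. Let the dictionary and the other hypotheses be those of Theorem \ref{main}(i), Theorem \ref{main}(ii) or Theorem \ref{typical}, with $\eps=1$. In the first two cases put $\rho=1$. Then
\[
\calR(\hat f)\le15\rho\,\frac{\sigma^2s}n .
\]
\end{theorem}

\begin{proof}
Put $\tilde f_t=\E\tilde y_t$ and $\tilde W_t=\tilde y_t-\tilde f_t$. Clipping is $1$-Lipschitz, so $\tilde W_{ti}$ has variance $\sigma_{ti}^2\le\sigma^2$. Since $|f_{ti}|\le Y/2$, we have $|\tilde f_{ti}-f_{ti}|\le\E(|W_{ti}|-Y/2)_+\le\sigma^2/(2Y)$. Hence $\|\tilde f_t-f_t\|\le\sigma/4$.

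Let $\ell(\zeta)=\sum_t\|H_t(\zeta)\tilde y_t-\tilde f_t\|^2$, and let $\xi_a$ be $\sum_t\tilde W_t^\top G_{t,a}\tilde y_t$ minus its mean given the dictionary. Up to a term free of $\zeta$, the objective in \eqref{opt2} equals
\[
\ell(\zeta)-2\langle\zeta,\xi\rangle+2\sum_{t,i}\big(\sigma^2|H_t(\zeta)_{ii}|-\sigma_{ti}^2H_t(\zeta)_{ii}\big).
\]
The last term lies between $0$ and $4\sigma^2\sum_{t,i}|H_t(\zeta)_{ii}|$. Given the dictionary, the variables $\tilde W_t^\top G_{t,a}\tilde y_t$ are independent over $t$ and bounded by $2nY^2$. So Hoeffding's lemma gives
\[
2R\,\E\max_a|\xi_a|\le4RnY^2\sqrt{6Tq\log M}\le\sigma^2T .
\]
As in Lemma \ref{agg}, it follows that
\[
\frac1T\E\,\ell(\hat\zeta)\le\frac1T\E\sum_t\Big\{\|(I-H_t(\zeta))\tilde f_t\|^2+\sigma^2\|H_t(\zeta)\|_F^2+4\sigma^2\sum_i|H_t(\zeta)_{ii}|\Big\}+\sigma^2 .
\]

Take the vector $\zeta$ from the proof of the relevant theorem, so that $n\,\E\calR_\zeta\le\frac32\rho\sigma^2s$. On average over $t$ and over the dictionary, we have $\|I-H_t(\zeta)\|^2\le2$ and $\sum_i|H_t(\zeta)_{ii}|\le2\rho s$. For Theorem \ref{main} this holds because $H_t(\zeta)$ has rank at most $s$ and eigenvalues in $[0,2]$. For Theorem \ref{typical} it follows from \eqref{close}, because $\bar P_t(v^S)$ has eigenvalues in $[0,1]$ and trace at most $\rho s$, and $\sqrt n\,e_0\le\sqrt s/8$. Writing $\tilde f_t=f_t+(\tilde f_t-f_t)$, we get
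\[
\frac1T\E\,\ell(\hat\zeta)\le\Big(3+\frac14+8+1\Big)\rho\sigma^2s=(3.5)^2\rho\sigma^2s .
\]
The triangle inequality gives $n\calR(\hat f)\le(3.75)^2\rho\sigma^2s\le15\rho\sigma^2s$.
\end{proof}

\appendix
\section{Auxiliary results}

The first two lemmas are standard. We include their proofs to fix the constants.

\begin{lemma}\label{chaos}
Let $W$ be $N(0,\sigma^2I)$. Let $G_a$, $a\in\calD$, be symmetric matrices with $\|G_a\|\le1$ and $\sigma^2\|G_af\|^2+2\sigma^4\|G_a\|_F^2\le v$. Put $\xi_a=W^\top G_af+W^\top G_aW-\sigma^2\tr G_a$ and $L=\log(2|\calD|)$. Then $\E\max_a|\xi_a|\le\sqrt{2vL}+2\sigma^2L$.
\end{lemma}

\begin{proof}
For a standard Gaussian $Z$ and $|x|<1/2$,
\[
\log\E e^{x(Z^2-1)+x'Z}=-x-\tfrac12\log(1-2x)+\frac{x'^2}{2(1-2x)}\le\frac{2x^2+x'^2}{2(1-2|x|)} .
\]
Diagonalizing $G_a$ gives $\log\E e^{\pm u\xi_a}\le u^2v/(2(1-2\sigma^2u))$ for $0<u<1/(2\sigma^2)$. By Jensen's inequality, $\E\max_a|\xi_a|\le L/u+uv/(2(1-2\sigma^2u))$. Take $1/u=2\sigma^2+\sqrt{v/(2L)}$.
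\end{proof}

\begin{lemma}\label{markov}
If $Q(x)=\sum_{l=0}^qc_lx^l$ satisfies $|Q|\le1$ on $[0,1]$, then $\sum_l|c_l|s^l\le(6s)^q$ for all $s\ge1$.
\end{lemma}

\begin{proof}
V.~Markov's inequality \cite{Riv} states that a polynomial $P$ of degree at most $q$ with $|P|\le1$ on $[-1,1]$ satisfies $|P^{(l)}|\le C_q^{(l)}(1)$ on $[-1,1]$. Applied to $P(u)=Q((1-u)/2)$, it gives $|c_l|\le2^lC_q^{(l)}(1)/l!$. Hence $\sum_l|c_l|s^l\le C_q(1+2s)\le(2+4s)^q$.
\end{proof}

The last lemma passes from approximate to exact limited independence. A result of this kind for bits is given in \cite{AGM}. We need a version that does not enlarge the support of the law.

\begin{lemma}\label{repair}
Let $\nu$ be a product probability measure on a space with $N$ coordinates. Let $\mu$ be a probability measure whose marginals on the sets $B$ with $|B|\le2q$ have bounded densities $p_B$ with respect to those of $\nu$. Put $\tilde p_B=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}p_{B'}$, with $p_\emptyset=1$, and assume that
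\[
\sum_{1\le|B|\le2q}\|\tilde p_B\|_\infty\le\tfrac12\,16^{-q}.
\]
Then there is a function $\Phi$ with values in $[0,2]$ such that $\Phi\,d\mu$ and $\nu$ have the same marginals on every set of at most $q$ coordinates.
\end{lemma}

\begin{proof}
Put $D=\sum_{1\le|B|\le2q}\tilde p_B$. Each $\tilde p_B$ integrates to zero in each of its variables, and $p_B=\sum_{B'\subseteq B}\tilde p_{B'}$. Hence $\E_\mu\psi=\E_\nu[\psi(1+D)]$ for every bounded $\psi$ that depends on at most $2q$ coordinates.

Say that a function has \emph{weight} at most $c$ if it is a finite sum of functions of at most $q$ coordinates each, whose sup norms add up to at most $c$. Let $\Pi$ be the orthogonal projector in $L^2(\nu)$ that keeps the terms of order at most $q$ in the Hoeffding decomposition. A function $\psi$ of at most $3q$ coordinates has at most $8^q$ such terms, each of sup norm at most $2^q\|\psi\|_\infty$. So $\Pi\psi$ has weight at most $16^q\|\psi\|_\infty$.

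Define $\Phi_0=1$ and $\Phi_{i+1}=-\Pi(\Phi_iD)$. By induction, $\Phi_i$ has weight at most $2^{-i}$. Thus $\Phi=\sum_{i\ge0}\Phi_i$ converges uniformly and $|\Phi-1|\le1$. If $\psi$ is bounded and depends on at most $q$ coordinates, then
\[
\E_\mu[\Phi_i\psi]=\E_\nu[\Phi_i\psi(1+D)]=\E_\nu[\Phi_i\psi]-\E_\nu[\Phi_{i+1}\psi].
\]
Summing over $i$ gives $\E_\mu[\Phi\psi]=\E_\nu\psi$.
\end{proof}

\end{document}
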